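\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\loc}{\mathrm{loc}}

\title{{\Large\bfseries Gating Turns Nash into Whitney:\\ A Sharp Rank Law for the Geometry of Attention}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative gates are thought to relieve the low-rank bottleneck of attention, and to enrich the geometry of its representations in a way that ordinary nonlinearities do not. We determine the size of this effect. The critical rank of an architecture is the least value rank at which one head, with unlimited width and context, approximates every Fisher--Rao geometry on a $d$-dimensional input manifold, globally and with all derivatives. On the sphere of normalized queries, the critical rank is $d^2/2+O(d)$ for ungated attention and $d^2/4+O(d)$ for the best pointwise activation. With a sigmoid gate it lies between $d-2$ and $d+1$, and no elementwise rule goes below $d-2$. On every closed manifold of normalized queries, rank $2d-1$ suffices with a gate. We also classify all smooth rules $\Phi(s,t)$ that combine an attention output $s$ with a gate input $t$. If $\det D^2\Phi$ is a polynomial, quadratic rank is necessary. Otherwise linear rank suffices at each point to every order, and it suffices globally when the gate can close.
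\end{abstract}

\section{Introduction}

An attention head returns an average of value vectors \cite{vaswani}, so its output lies in a subspace that is often much smaller than the model width. The cost of low rank for computing functions is studied in \cite{bhojanapalli,amsel}. Qiu et al.\ \cite{qiu} found that a sigmoid gate improves large language models, and they attribute part of the gain to relieving this bottleneck. In their comparison, pointwise activations and additive gates help less. A statistical account of gating is given in \cite{nguyen}.

Bathula and Joshi \cite{bj} proposed to measure the effect of a gate by the Fisher--Rao geometry of the output. They observe that the convex hull of the values is flat. They construct a gated spherical patch, and they show that nonzero curvature is generic when the gate is an arbitrary function. Their experiments suggest a stronger conclusion: that gating gives a geometric advantage which a pointwise nonlinearity cannot supply.

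Nonzero curvature alone cannot be that advantage. Once the value rank exceeds the dimension of the input manifold, an ungated head can trace a curved submanifold of the flat hull (Lemma~\ref{lem:dense}). The informative question is how much rank each architecture needs in order to produce \emph{all} geometries. We answer it for gates whose input is an affine function of the query, with these contributions:
\begin{itemize}
\item One sigmoid-gated head approximates every Riemannian metric on a closed input manifold, with all derivatives, as soon as the manifold immerses in the value space with positive codimension. The quadratic dimension of Nash's embedding theorem is replaced by the linear dimension of Whitney's immersion theorem.
\item Every pointwise activation needs rank at least $d(d+1)/4$, at any width and context length. On the sphere, SiLU attains the constant $1/4$.
\item On the sphere, the sigmoid gate is optimal among all elementwise rules up to an additive $3$.
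\item One function, the Hessian determinant of the rule, decides whether the quadratic obstruction is present.
\item The obstruction is visible in the curvature tensor. At rank $o(d^2/\log d)$, a pointwise activation approximates a typical curvature tensor asymptotically no better than a flat representation does.
\end{itemize}

\paragraph{Relation to earlier work.}
The ungated rank is essentially the classical isometric embedding dimension \cite{nash56,gr,gunther}. Zavatone-Veth et al.\ \cite{zv} noted that the metric of a pointwise layer has a totally symmetric derivative, which makes it a Hessian metric. Amari and Armstrong \cite{aa}, and independently Bryant, showed that generic metrics are not Hessian when $d\ge3$. Our lower bounds apply the jet counting of \cite{gr,aa} to a normal form that holds for every rule.

Our upper bound follows Nash's plan \cite{nash56} of a coarse approximation followed by a correction. Nash's correction uses a free map, which requires quadratically many dimensions. Here the gate makes the correction without increasing the rank. Localized features have been used to recover metrics through heat kernels \cite{bbg}, with higher-order corrections in \cite{wz}, and through anisotropic kernels \cite{bs}. Those kernels are shaped by the target metric, whereas our gates supply only round bumps. The classification is a geometric counterpart of the non-polynomial criterion for universal approximation \cite{leshno}.

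\section{Preliminaries}

\subsection{Notations}

\paragraph{Inputs.}
Let $d\ge2$ and $N_d=d(d+1)/2$. Queries $x$ range over a connected closed smooth $d$-manifold $M\subset S^{m-1}\subset\R^m$, with induced metric $g_0$. The condition $|x|=1$ models normalization before the attention block, as in \cite{qiu}. The basic example is $M=S^d$ with $m=d+1$.

\paragraph{Tensors.}
For one-forms, $\alpha\beta=\frac12(\alpha\otimes\beta+\beta\otimes\alpha)$. For $y:M\to\R^k$ we write $|\dd y|^2=\sum_b(\dd y_b)^2$. The $r$-jet of a tensor at a point is its Taylor polynomial of degree $r$ in a chart. All metrics are smooth.

\paragraph{Classical results.}
We use three theorems about closed $d$-manifolds.
\begin{itemize}
\item (Whitney \cite{whitney}) $M$ immerses in $\R^{2d-1}$.
\item (Nash--Kuiper \cite{nash54,kuiper}) If $M$ immerses in $\R^k$ and $k>d$, every metric on $M$ equals $|\dd y|^2$ for some $C^1$ map $y:M\to\R^k$.
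\item (G\"unther \cite{gunther}) For $k=N_d+\max\{2d,d+5\}$, every metric on $M$ equals $|\dd y|^2$ for some smooth $y:M\to\R^k$.
\end{itemize}

\subsection{Problem Setup and Formulation}

\paragraph{Attention architecture.}
A head has keys $\kappa_1,\dots,\kappa_n\in\R^m$ and values $U_1,\dots,U_n\in\R^D$, which we treat as free parameters. Its output is
\[
Y(x)=\sum_{i=1}^n\alpha_i(x)U_i,\qquad \alpha_i(x)=\frac{e^{\kappa_i\cdot x}}{\sum_l e^{\kappa_l\cdot x}}.
\]
As in \cite{bj}, the values include the output projection. The \emph{rank} of the head is $\dim\operatorname{aff}\{U_1,\dots,U_n\}$, and its \emph{width} is $D$.

\paragraph{Elementwise rules.}
A \emph{rule} is a smooth function $\Phi(s,t)$ on $\R^2$ with $\Phi_s\not\equiv0$. A $\Phi$-head is a map $\mu:M\to\R^D$ with coordinates
\[
\mu_j(x)=\gamma_j\,\Phi\bigl(Y_j(x),\,b_j+w_j\cdot x\bigr).
\]
Ungated attention is $\Phi=s$, and a pointwise activation is $\Phi=\rho(s)$. Gated attention is $\Phi=s\,\sigma(t)$, where $\sigma$ is the logistic function. For the ungated and gated rules, the gains $\gamma_j$ can be absorbed into the values. Put
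\[
H_\Phi=\Phi_{ss}\Phi_{tt}-\Phi_{st}^2 .
\]

A smooth function on $\R^2$ is \emph{closing} if it and each of its derivatives are $O(|t|^{-N})$ on $\{t\le-1,\ s^2\le C|t|\}$, for all $C$ and $N$. Thus a very negative gate input switches the channel off. Examples are $s\,\sigma(t)$, $s\,\mathrm{SiLU}(t)$ and $\tanh(s)\,\sigma(t)$.

\paragraph{Representation geometry.}
Under the decoder $\mathcal N(\mu,I_D)$, the Fisher--Rao metric on $M$ is $g_\mu=|\dd\mu|^2$.

\paragraph{Problem formulation.}
The \emph{critical rank} $k_\Phi(M)$ is the least $k$ with the following property. For every metric $g$ on $M$, every $r$ and every $\varepsilon>0$, some $\Phi$-head of rank at most $k$ satisfies
\[
\|g_\mu-g\|_{C^r(M)}<\varepsilon .
\]
The width, the context length and the size of the weights are unrestricted. The \emph{local critical rank} $k^{\loc}_\Phi(M)$ is defined in the same way, except that only the $r$-jet of $g$ at an arbitrary given point has to be approximated. Clearly $k_\Phi^{\loc}\le k_\Phi$.

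\section{Main Results}

We begin with the outcome on the sphere. The later statements cover general $M$. All proofs are in the appendix.

\begin{theorem}[Rank law]\label{thm:main}
Let $M=S^d\subset\R^{d+1}$.
\begin{enumerate}
\item[(i)] Ungated attention has $k_\Phi=d^2/2+O(d)$.
\item[(ii)] Every pointwise activation has $k_\Phi\ge d(d+1)/4$, and SiLU has $k_\Phi=d^2/4+O(d)$.
\item[(iii)] The sigmoid gate has $k_\Phi\le d+1$, and every rule has $k^{\loc}_\Phi\ge d-2$.
\item[(iv)] If $H_\Phi$ is a polynomial, possibly zero, then
\[
\tfrac14(d^2-d-2)\le k_\Phi^{\loc}\le k_\Phi\le \tfrac12d^2+O(d).
\]
Otherwise $k^{\loc}_\Phi\le3d$, and if $\Phi$ is also closing then $k_\Phi\le d+1$.
\end{enumerate}
\end{theorem}

The first step removes the softmax from the problem. Given a smooth map $y:M\to\R^k$, a \emph{channel over $y$} is a function
\[
f(x)=\gamma\,\Phi\bigl(a+u\cdot y(x),\,b+w\cdot x\bigr).
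\]
Let $\mathcal C(y)$ be the $C^\infty$ closure of the set of finite sums $\sum_j(\dd f_j)^2$, where the $f_j$ are channels over $y$. This is a convex cone.

\begin{lemma}[Rank is the only constraint on attention]\label{lem:dense}
Every smooth $y:M\to\R^k$ is a $C^\infty$ limit of maps $\sum_i\alpha_i(x)v_i$ with $v_i\in\R^k$. Every element of $\mathcal C(y)$ is a $C^\infty$ limit of metrics of $\Phi$-heads of rank at most $k$. Moreover, $(\dd y_b)^2\in\mathcal C(y)$ for each $b$.
\end{lemma}

With G\"unther's theorem, this gives $k_\Phi\le d^2/2+O(d)$ for every rule. To see what a nonlinearity can add, we decompose the metric of one channel.

\begin{lemma}[Normal form of a rule]\label{lem:normal}
Let $A$ be any smooth function on $\R^2$ with $A_{tt}=-2H_\Phi$. There are smooth functions $P,Q$ such that
\begin{equation}\label{eq:nf}
(\dd\Phi)^2=\dd P\,\dd s+\dd Q\,\dd t+A\,(\dd s)^2 .
\end{equation}
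Consequently, every $\Phi$-head of rank at most $k$ satisfies
\begin{equation}\label{eq:head}
g_\mu=\sum_{b=1}^k\dd p_b\,\dd y_b+\sum_{i=1}^m\dd q_i\,\dd x_i+\sum_{a,b=1}^kG_{ab}\,\dd y_a\,\dd y_b
\end{equation}
for smooth functions $y_b,p_b,q_i$ and $G_{ab}=G_{ba}$ on $M$. If $H_\Phi=0$, one may take $G=0$. If $H_\Phi$ is a polynomial, one may take each $G_{ab}$ to be a polynomial in $(y,x)$, of degree bounded in terms of $\Phi$ alone.
\end{lemma}

\paragraph{From the normal form to obstructions.}
The width $D$ has disappeared from \eqref{eq:head}. The first two sums contain only $2k+m$ unknown functions, while a metric has $N_d$ components. The last sum can supply about $k^2/2$ more, but only if $H_\Phi$ is not a polynomial. This is the origin of the gap between $d^2$ and $d$.

\begin{theorem}[Lower bounds at every width]\label{thm:lower}
The number $k=k_\Phi^{\loc}(M)$ satisfies:
\begin{enumerate}
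\item[(i)] $k(k+5)/2+m\ge N_d$ for every rule;
\item[(ii)] $2k+m\ge N_d$ if $H_\Phi$ is a polynomial;
\item[(iii)] $2k\ge N_d$ if $\Phi=\rho(s)$;
\item[(iv)] $k\ge N_d$ if $\Phi=s$.
\end{enumerate}
At any rank that violates the relevant inequality, the attainable metrics are nowhere dense in the $C^\infty$ topology.
\end{theorem}

\paragraph{From obstructions to curvature.}
Lengths alone do not detect these bounds. By the Nash--Kuiper theorem, ungated heads of rank $2d-1$ already approximate every metric in $C^0$. Curvature does detect the gap, and the error is nearly as large as possible. Let $\mathcal R_d$ be the Euclidean space of algebraic curvature tensors on $\R^d$.

\begin{theorem}[Typical curvature is out of reach]\label{thm:curv}
There is an absolute constant $C$ such that the following holds for each integer $q\ge1$. Draw $R^*$ uniformly from the unit sphere of $\mathcal R_d$. With probability at least $1-e^{-d^2}$,
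\[
|R-R^*|^2\ge1-\frac{Cq\log d}{d^2}
\]
simultaneously for all curvature tensors $R$, at any immersed point and in any orthonormal frame, of
\begin{itemize}
\item heads of rank at most $q$ with any pointwise activation, and
\item heads of rank at most $q-m$ with any rule satisfying $H_\Phi=0$.
\end{itemize}
\end{theorem}

A flat representation has error exactly $1$. In this sense the flatness described in \cite{bj} persists, relative to a typical target, up to nearly quadratic rank.

\subsection*{Global universality of gating}

The next theorem is the central result. It shows that a closing gate can use the additional functions in \eqref{eq:head} on the whole manifold at once.

\begin{theorem}[Gated heads realize all geometries at the immersion dimension]\label{thm:global}
Let $\Phi$ be a closing rule with $H_\Phi\not\equiv0$, such as $s\,\sigma(t)$. If $M$ immerses in $\R^k$ and $k>d$, then $k_\Phi(M)\le k$. In particular,
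\[
k_\Phi(M)\le\min\{m,\,2d-1\}.
\]
More precisely, every metric $g$ has a fixed finite list of keys with the following property. For all $r,p$ and all $D\ge1$, some $\Phi$-head with these keys, width $D$ and rank at most $k$ satisfies
\[
\|g_\mu-g\|_{C^r(M)}\le C\,D^{-p},
\]
where $C$ does not depend on $D$.
\end{theorem}

\paragraph{Interpretation.}
The attention weights only have to get lengths roughly right, so the context does not grow with the precision. The gates then correct all derivatives of the metric. Every element of $\mathcal R_d$ is the curvature of some metric at a given point. Gated heads of rank $2d-1$ therefore approach the tensor $R^*$ of Theorem~\ref{thm:curv} arbitrarily closely.

\begin{corollary}[Geometry and linear separability]\label{cor:margin}
In the setting of Theorem~\ref{thm:global}, let $Z_+,Z_-\subset M$ be disjoint nonempty compact sets, and let $0<\delta<\operatorname{dist}_g(Z_+,Z_-)$. There are $\Phi$-heads of rank at most $k+1$ with $g_\mu\to g$ in $C^\infty$ and
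\[
\min_{Z_+}\mu_1-\max_{Z_-}\mu_1>\delta .
\]
\end{corollary}

A unit linear probe cannot separate two classes by more than their Fisher--Rao distance. So the best margin available at a prescribed geometry is set by that distance, whatever the curvature.

\subsection*{Converse and sharpness}

The polynomial hypothesis in Theorem~\ref{thm:lower}(ii) cannot be weakened, even among rules that do not close.

\begin{theorem}[Non-polynomial determinant removes the local obstruction]\label{thm:local}
If $H_\Phi$ is not a polynomial, then $k^{\loc}_\Phi(M)\le3d$.
\end{theorem}

The factor of two between parts (iii) and (iv) of Theorem~\ref{thm:lower} is also attained.

\begin{theorem}[A pointwise activation halves the rank]\label{thm:silu}
Let $\Phi=\rho(s)$, where $\rho$ and all its derivatives decay faster than every power at $-\infty$, as for SiLU, GELU and softplus. Then
\[
k_\Phi(M)\le\lceil m(m-1)/4\rceil+5m+1 .
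\]
\end{theorem}

Theorem~\ref{thm:main} follows by setting $m=d+1$ in Theorems~\ref{thm:lower}, \ref{thm:global}, \ref{thm:local} and \ref{thm:silu}, together with the bound stated after Lemma~\ref{lem:dense}. For the bound $d-2$, Theorem~\ref{thm:lower}(i) reads $k(k+5)\ge d^2-d-2$, which fails for $0\le k\le d-3$.

\section{Attention Variants}

\subsection{Comparison of rules}

Table~\ref{tab} applies the results to rules compared experimentally in \cite{bj,qiu}, and to a bilinear gate. The bilinear row shows that multiplication alone does not remove the quadratic obstruction. The gate must also be nonlinear.

\begin{table}[h]
\centering
\caption{Critical ranks on $S^d$.}\label{tab}
\begin{tabular}{llll}
\toprule
Variant & $\Phi(s,t)$ & $H_\Phi$ & Critical rank\\
\midrule
Ungated & $s$ & $0$ & $d^2/2+O(d)$\\
SiLU & $s\,\sigma(s)$ & $0$ & $d^2/4+O(d)$\\
Additive gate & $s+\rho(t)$ & $0$ & $\Theta(d^2)$\\
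Bilinear gate & $st$ & $-1$ & $\Theta(d^2)$\\
Sigmoid gate & $s\,\sigma(t)$ & $-\sigma'(t)^2$ & $d-2$ to $d+1$\\
Non-sparse gate & $s(1+\sigma(t))/2$ & $-\sigma'(t)^2/4$ & locally $d-2$ to $3d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope]
The lower bounds use only that $Y$ is a smooth map into an affine $k$-space. They therefore cover any number of heads of total rank $k$. Parts (i) and (ii) of Theorem~\ref{thm:lower} also allow a gate that reads $Y$ linearly, and a residual term linear in $x$, since neither changes the form of \eqref{eq:head}.

The results concern the metric directly after a rule that acts on more channels than the rank, which is the placement used in \cite{bj}. A gate applied inside a head, before the output projection, is subject to the ungated bound with $k$ equal to the head dimension. That placement performed best in \cite{qiu}, and we do not claim to explain those training results. A trainable dense layer after the rule also lies outside our model.
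\end{remark}

\subsection{Conclusion}

Measured by rank, the geometric gap between gated and ungated attention is quadratic. A pointwise activation saves at most a factor of two asymptotically. A sigmoid gate reduces the rank from order $d^2$ to order $d$, and no elementwise rule does substantially better. Two questions remain open: the exact value between $d-2$ and $d+1$, and the global critical rank of rules that cannot close, such as the non-sparse gate.

\appendix
\section{Appendix}
\subsection{Proofs of Main Results}

\subsubsection*{A.1.1 Proof of Lemma~\ref{lem:dense}}

\begin{proof}
Polynomials are dense in $C^\infty(M)$, so assume that $y$ is a polynomial of degree at most $N$ in each variable. For $\eta>0$, expand
\[
y_\eta(x):=y\Bigl(\frac{e^{\eta x_1}-1}{\eta},\dots,\frac{e^{\eta x_m}-1}{\eta}\Bigr)=\sum_{i\in\{0,\dots,N\}^m}c_i\,e^{\eta\, i\cdot x}.
\]
Take the $n=(N+1)^m$ keys $\eta i$ and the values $v_i=nc_i$. The attention output is $y_\eta$ divided by $n^{-1}\sum_ie^{\eta\,i\cdot x}$. As $\eta\to0$, the numerator tends to $y$ and the denominator to $1$, both in $C^\infty$.

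Given finitely many channels over $y$, replace $y$ by this approximation. The result is a $\Phi$-head with values $U_i=(a_j+u_j\cdot v_i)_j$, which lie in an affine image of $\R^k$. This proves the second claim.

For the third, choose $(a,b_0)$ with $\beta:=\Phi_s(a,b_0)\ne0$. The differential of $\gamma\,\Phi(a+y_b/(\gamma\beta),b_0)$ tends to $\dd y_b$ in $C^\infty$ as $\gamma\to\infty$.
\end{proof}

\subsubsection*{A.1.2 Proof of Lemma~\ref{lem:normal}}

\begin{proof}
Direct differentiation gives
\begin{equation}\label{eq:sv}
\partial_t^2(\Phi_s^2)-2\,\partial_s\partial_t(\Phi_s\Phi_t)+\partial_s^2(\Phi_t^2)=-2H_\Phi .
\end{equation}
Put $e_{11}=\Phi_s^2-A$, $e_{12}=\Phi_s\Phi_t$ and $e_{22}=\Phi_t^2$. By \eqref{eq:sv}, the form
\[
(\partial_te_{11}-\partial_se_{12})\,\dd s+(\partial_te_{12}-\partial_se_{22})\,\dd t
\]
is closed. This is Saint-Venant's compatibility condition from elasticity. Write the form as $\dd\omega$. Then $e_{11}\dd s+(e_{12}+\omega)\dd t$ and $(e_{12}-\omega)\dd s+e_{22}\dd t$ are closed. Their primitives $P$ and $Q$ satisfy \eqref{eq:nf}.

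For a head of rank at most $k$, write $s_j=Y_j=a_j+u_j\cdot y$ with $y:M\to\R^k$ smooth, and put $t_j=b_j+w_j\cdot x$. Pull \eqref{eq:nf} back by $(s_j,t_j)$, multiply by $\gamma_j^2$ and sum. This gives \eqref{eq:head} with
\begin{gather*}
p_b=\sum_j\gamma_j^2u_{jb}P(s_j,t_j),\qquad q_i=\sum_j\gamma_j^2w_{ji}Q(s_j,t_j),\\
G_{ab}=\sum_j\gamma_j^2u_{ja}u_{jb}A(s_j,t_j).
\end{gather*}
If $H_\Phi$ is zero or a polynomial, choose $A$ to be zero or a polynomial, respectively.
\end{proof}

For $\Phi=\rho(s)$, identity \eqref{eq:nf} holds with $P(s)=\int_0^s(\rho')^2$ and $Q=A=0$. In that case only the first sum in \eqref{eq:head} is present.

\subsubsection*{A.1.3 Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a rank $k$, a point and a chart. In each of the four cases, $g_\mu$ is a fixed polynomial expression, with smooth coefficients, in $F$ unknown functions, their first derivatives, and $F_0$ unknown constants:
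\begin{enumerate}
\item[(i)] The functions are $y,p,q,G$, so $F=2k+m+k(k+1)/2$.
\item[(ii)] The functions are $y,p,q$, so $F=2k+m$. The constants are the coefficients of the polynomials $G_{ab}$.
\item[(iii)] The functions are $y,p$, so $F=2k$.
\item[(iv)] The map $\mu$ takes values in an affine $k$-space. Orthonormal coordinates on that space give $F=k$.
\end{enumerate}
Hence the attainable $r$-jets lie in the image of a polynomial map from a space of dimension $F\binom{d+r+1}{d}+F_0$ to one of dimension $N_d\binom{d+r}{d}$. Here $F_0$ does not depend on $r$, $D$ or $n$.

If $F<N_d$, the first dimension is smaller for large $r$. The components of the map are then algebraically dependent, so a nonzero polynomial vanishes on all attainable $r$-jets. The metrics at whose $r$-jet this polynomial vanishes form a closed nowhere dense set. No other metric can be approximated, even at the chosen point.
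\end{proof}

\subsubsection*{A.1.4 Proof of Theorem~\ref{thm:curv}}

\begin{proof}
In both cases $g_\mu$ is a sum of $q$ products of exact one-forms. It is therefore induced by a map into $\R^{2q}$ with a constant metric of signature $(q,q)$. At an immersed point of $\mu$, the tangent space of this map is positive definite, so its normal space has signature $(q-d,q)$. By the Gauss equation \cite[Ch.~4]{oneill}, padded with zero terms,
\[
R_{ijkl}=\sum_{a=1}^{2q}\epsilon_a\bigl(B^a_{ik}B^a_{jl}-B^a_{il}B^a_{jk}\bigr)
\]
for symmetric matrices $B^a$, where $\epsilon_a=1$ for $a\le q$ and $\epsilon_a=-1$ otherwise. Thus $R$ lies in the image of one fixed homogeneous quadratic map $\Gamma:\R^{n_0}\to\mathcal R_d$, where $n_0=qd(d+1)$. Let $\Sigma$ be the set of unit vectors in this image.

Let $N=\dim\mathcal R_d=d^2(d^2-1)/12$, and take orthonormal coordinates on $\mathcal R_d$. Consider the quadratic polynomials $\Gamma_i-j/N$, for $i\le N$ and integers $|j|\le N$. Two points of $\Sigma$ with the same sign pattern differ by at most $1/N$ in each coordinate, and hence by at most $N^{-1/2}$ in norm.

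By Warren's theorem \cite{warren}, in the form given in \cite{gj}, any $\ell\ge n_0$ quadratic polynomials in $n_0$ variables have at most $(16e\ell/n_0)^{n_0}$ sign patterns in $\{-,0,+\}^\ell$. Repeating polynomials if necessary, we obtain an $N^{-1/2}$-net of $\Sigma$ with at most $e^{C_1n_0\log d}$ points.

For a fixed unit vector $v$ and $\beta\ge0$, we have $\Pr(\langle v,R^*\rangle\ge\beta)\le e^{-N\beta^2/2}$. Take $\beta^2=2n_0(C_1\log d+1)/N$ and apply a union bound over the net. With probability at least $1-e^{-n_0}\ge1-e^{-d^2}$,
\[
\sup_{v\in\Sigma}\langle v,R^*\rangle\le\beta':=\beta+N^{-1/2}\le\frac{\sqrt{Cq\log d}}{d}.
\]
On this event, $|R-R^*|^2\ge|R|^2-2\beta'|R|+1\ge1-\beta'^2$.
\end{proof}

\subsubsection*{A.1.5 An averaging lemma}

Both global constructions use the following setting. Let $\Psi$ be a closing function. Let $L,S\in C^\infty(M\times M)$ vanish on the diagonal, with $S(c,x)\ge c_0|x-c|^2$ for some $c_0>0$. For $0<\tau\le1$ and $\theta\in C^\infty(M)$, put
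\[
f_{c,\tau}(x)=\Psi\Bigl(\frac{L(c,x)}{\tau},-\frac{S(c,x)}{\tau^2}\Bigr),\qquad
T_\tau\theta=\tau^{2-d}\int_M\theta(c)\,(\dd f_{c,\tau})^2\,\dd\mathrm{vol}(c).
\]
Let $L_c$ be the linear Taylor term of $L(c,\cdot)$ at $c$, and let $S_c$ be the quadratic Taylor term of $S(c,\cdot)$ at $c$. Define
\[
\psi_c(z)=\Psi\bigl(L_c(z),-S_c(z)\bigr),\qquad E(c)=\int_{T_cM}(\dd\psi_c)^2 .
\]
Both integrals use the volume given by $g_0$. The tensor $E(c)$ is a symmetric form on $T_cM$.

\begin{lemma}[Averaging localized channels]\label{lem:avg}
\leavevmode
\begin{enumerate}
\item[(a)] $\|T_\tau\theta-\theta E\|_{C^r}\le C_r\,\tau\,\|\theta\|_{C^{r+1}}$ for every $r$.
\item[(b)] Let $\theta_\tau\ge0$ be bounded in each $C^r$ norm as $\tau\to0$. There are $O(\tau^{-3d})$ points $c_i$ and real numbers $\gamma_i$ such that, for all $r$ and $p$,
\[
\Bigl\|\sum_i\gamma_i^2(\dd f_{c_i,\tau})^2-T_\tau\theta_\tau\Bigr\|_{C^r}=O(\tau^p).
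\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $s=L/\tau$ and $t=-S/\tau^2$. Since $L^2\le CS$, we have $s^2\le C|t|$ and $t\le-c_0|x-c|^2/\tau^2$. So $\Psi$ and each of its derivatives, evaluated at $(s,t)$, are
\begin{equation}\label{eq:decay}
O\bigl((1+|x-c|/\tau)^{-N}\bigr)\quad\text{for every }N.
\end{equation}

(a) Let $x$ range over a compact part of a chart. In that chart insert a cutoff $\chi(x-c)$, where $\chi$ is supported in a small ball and equals $1$ near $0$. By \eqref{eq:decay}, the discarded part has $C^r$ norm $O(\tau^N)\|\theta\|_{C^0}$ for every $N$.

The nonnegative function $S$ vanishes on the diagonal, so its differential vanishes there too. Taylor's formula gives
\begin{gather*}
L(x-\zeta,x)=\sum_aL_a(x,\zeta)\zeta_a,\qquad S(x-\zeta,x)=\sum_{a,b}S_{ab}(x,\zeta)\zeta_a\zeta_b,\\
(\partial_{x_i}S)(x-\zeta,x)=\sum_aS'_{ia}(x,\zeta)\zeta_a,
\end{gather*}
with smooth coefficients. Evaluate the four quantities $s$, $t$, $\tau\partial_{x_i}s$ and $\tau\partial_{x_i}t$ at $c=x-\tau z$. They become smooth functions of $(x,z,\tau)$, up to and including $\tau=0$. On the support of $\chi(\tau z)$, their derivatives grow at most polynomially in $z$. At $\tau=0$ they equal $L_x(z)$, $-S_x(z)$ and the $z_i$-derivatives of these two functions.

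The $ij$ component of the remaining integral therefore has the form
\[
\int_{\R^d}\theta(x-\tau z)\,F_{ij}(x,z,\tau)\,\dd z .
\]
Here $F_{ij}$ is smooth and $\int F_{ij}(x,z,0)\,\dd z=E_{ij}(x)$. By \eqref{eq:decay}, $F_{ij}$ and its derivatives in $(x,\tau)$ decay faster than every power of $z$, uniformly in $(x,\tau)$. Differentiate up to $r$ times in $x$ and apply the mean value theorem in $\tau$.

(b) Use a nonnegative partition of unity in $c$. In each chart, replace the integral by its Riemann sum over $\tau^3\mathbb Z^d$. There are $O(\tau^{-3d})$ nodes, and the weights are nonnegative.

By Poisson summation, the error for an integrand $F$ with fixed compact support is at most $C_N\tau^{3N}\|F\|_{C^N}$, for each $N>d$. Every derivative of $f_{c,\tau}$ in $c$ or $x$ costs at most a factor $\tau^{-2}$. The error in $C^r$ is thus $O(\tau^{3N}\tau^{-d-2-2r-2N})$, and $N$ is arbitrary.
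\end{proof}

\subsubsection*{A.1.6 Proof of Theorem~\ref{thm:global}}

\begin{proof}
\textbf{Step 1: A round gate produces an anisotropic metric.}
Define
\[
Q=\int_{-\infty}^t\Phi_t^2,\qquad P=\int_{-\infty}^t(2\Phi_s\Phi_t-Q_s),\qquad A=\Phi_s^2-P_s,
\]
integrating in the second variable. The regions in the definition of a closing function are stable under decreasing $t$, so $P$, $Q$ and $A$ are closing. They satisfy \eqref{eq:nf} by construction. By \eqref{eq:sv} we have $A_{tt}=-2H_\Phi$, and so $A\not\equiv0$. Put
\[
J(a,b,\delta)=\int_{\R^d}A(a+\delta z_1,\,b-|z|^2)\,\dd z .
\]
Suppose that $J(a,b,0)=0$ for all $a,b$. Integrate $J(a,b-|z'|^2,0)$ over $z'\in\R^d$ and use polar coordinates on $\R^{2d}$. This gives
\[
\int_0^\infty A(a,b-v)\,v^{d-1}\,\dd v=0\qquad\text{for all }a,b.
\]
Differentiating $d$ times in $b$ yields $A\equiv0$, a contradiction. By continuity we can fix $a,b$ and $\delta>0$ with $J(a,b,\delta)\ne0$.

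For a unit covector $e$ on $\R^d$, let $\psi(z)=\Phi(a+\delta e(z),b-|z|^2)$. Pull back \eqref{eq:nf} and integrate over $z$. The term $\dd P\,\dd s$ integrates to zero, because $\dd s=\delta e$ is constant. Since $\dd t=-2z\cdot\dd z$, integration by parts turns the term $\dd Q\,\dd t$ into a multiple of the Euclidean form $I$. Thus
\begin{equation}\label{eq:aniso}
\int_{\R^d}(\dd\psi)^2=\lambda I+\nu e^2,
\end{equation}
where $\lambda=2\int Q(a+\delta z_1,b-|z|^2)\,\dd z$ and $\nu=\delta^2J(a,b,\delta)\ne0$ do not depend on $e$. The form \eqref{eq:aniso} is positive semidefinite. It is nonzero because $\nu\neq0$ and $d\ge2$. Hence its trace $d\lambda+\nu$ is positive.

\medskip\noindent
\textbf{Step 2: These forms generate an open cone.}
Let $e_1,\dots,e_{N_d}$ be the unit edge directions of a regular simplex in $\R^d$. A quadratic form is determined by its values on the edges of a simplex, so the $e_j^2$ form a basis of the symmetric forms. By symmetry their sum is $(N_d/d)I$.

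The map $B\mapsto\lambda(\operatorname{tr}B)I+\nu B$ has eigenvalues $\nu$ and $d\lambda+\nu$, so it is invertible. Therefore the forms $\lambda I+\nu e_j^2$ are also a basis, and their sum is a positive multiple of $I$. Every form near $I$ has positive coordinates in this basis.

Apply this in local $g_0$-orthonormal frames, with a partition of unity. We obtain finitely many compact sets $K_j\subset M$, smooth unit covector fields $e_j$ defined near $K_j$, and smooth pointwise linear maps $h\mapsto\theta_j[h]$, with $\theta_j[h]$ supported in $K_j$, such that
\begin{equation}\label{eq:dec}
h=\sum_j\theta_j[h]\,(\lambda g_0+\nu e_j^2)
\end{equation}
for every symmetric tensor field $h$. Moreover, there is $\eta>0$ such that, for every $\varepsilon>0$,
\begin{equation}\label{eq:pos}
\|h-\varepsilon g_0\|_{C^0}\le2\eta\varepsilon\quad\Longrightarrow\quad\theta_j[h]\ge0\ \text{ for all }j .
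\end{equation}
This condition involves no derivatives of $h$.

\medskip\noindent
\textbf{Step 3: Attention brings the error into the cone.}
Choose $\varepsilon>0$ so that $g-\varepsilon g_0$ is a metric. By the Nash--Kuiper theorem, it is induced by a $C^1$ immersion into $\R^k$. Smooth this immersion and apply Lemma~\ref{lem:dense}. We obtain an attention output $y=\sum_i\alpha_iv_i:M\to\R^k$ which is an immersion, and for which the smooth tensor
\[
h:=g-|\dd y|^2
\]
satisfies $\|h-\varepsilon g_0\|_{C^0}\le\eta\varepsilon$. The keys and the map $y$ are now fixed.

\medskip\noindent
\textbf{Step 4: The gates remove the error.}
Since $y$ is an immersion, there are smooth maps $u_j:M\to\R^k$ with $u_j(c)\cdot\dd y_c=\delta e_j(c)$ for $c\in K_j$. Apply Lemma~\ref{lem:avg} with $\Psi(s,t)=\Phi(a+s,b+t)$ and
\[
L_j(c,x)=u_j(c)\cdot\bigl(y(x)-y(c)\bigr),\qquad S(c,x)=|x-c|^2=2-2\,c\cdot x .
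\]
For fixed $c$, the function $L_j$ is affine in $y(x)$ and $S$ is affine in $x$. So each resulting function $f^j_{c,\tau}$ is a channel over $y$. By \eqref{eq:aniso}, the associated tensor $E$ equals $\lambda g_0+\nu e_j^2$ on $K_j$.

Let $T^j_\tau$ be the associated operators. For a symmetric tensor field $h'$, put $\mathcal T_\tau h'=\sum_jT^j_\tau\theta_j[h']$. By \eqref{eq:dec} and Lemma~\ref{lem:avg}(a),
\[
\|(1-\mathcal T_\tau)h'\|_{C^r}\le C_r\,\tau\,\|h'\|_{C^{r+1}}\qquad\text{for all }r.
\]
Fix $N\ge1$ and set $h_\tau=\sum_{i=0}^{N-1}(1-\mathcal T_\tau)^ih$. Then $h_\tau\to h$ in $C^\infty$ as $\tau\to0$, and in every $C^r$ norm
\[
\mathcal T_\tau h_\tau=h-(1-\mathcal T_\tau)^Nh=h+O(\tau^N).
\]
For small $\tau$, \eqref{eq:pos} gives $\theta_j[h_\tau]\ge0$. Lemma~\ref{lem:avg}(b) then provides $O(\tau^{-3d})$ channels over $y$ whose total metric is $h+O(\tau^N)$.

Finally, add $k$ channels whose total metric is within $\tau^N$ of $|\dd y|^2$ in $C^r$, as in the proof of Lemma~\ref{lem:dense}. Since $y$ is itself an attention output, all these channels together form a $\Phi$-head of rank at most $k$ with the fixed keys. Its width is $O(\tau^{-3d})$ and its metric is $g+O(\tau^N)$. Take $N\ge3dp$, choose $\tau$ to be a suitable multiple of $D^{-1/(3d)}$, and pad with zero channels. Small values of $D$ are covered by enlarging $C$.
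\end{proof}

\subsubsection*{A.1.7 Proof of Corollary~\ref{cor:margin}}

\begin{proof}
Mollify the $1$-Lipschitz function $\operatorname{dist}_g(\cdot,Z_-)$ and multiply it by a constant slightly below $1$. This gives a smooth $\ell$ with $|\dd\ell|_g<1$ and $\min_{Z_+}\ell-\max_{Z_-}\ell>\delta$. Then $g-(\dd\ell)^2$ is a metric. By the preceding proof, it lies in $\mathcal C(y)$ for some $y:M\to\R^k$. Apply Lemma~\ref{lem:dense} to $(y,\ell)$, and take as first channel one whose differential approximates $\dd\ell$.
\end{proof}

\subsubsection*{A.1.8 Proof of Theorem~\ref{thm:local}}

\begin{proof}
Fix a metric $g$, a point $x_0$ and an order $r$. Choose affine functions $\xi_1,\dots,\xi_d$ of $x$ that form a chart centered at $x_0$, with $g=|\dd\xi|^2$ at $x_0$. Let $\mathcal J$ be the convex cone generated by the $r$-jets at $0$ of the tensors
\[
T=\bigl(\dd\,\Phi(a+u\cdot\xi,\ b+w\cdot\xi)\bigr)^2,\qquad a,b\in\R,\quad u,w\in\R^d .
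\]
This family of tensors is invariant under translations and linear changes of $\xi$.

\medskip\noindent
\textbf{Step 1: The cone spans all jets.}
Let $V_q$ be the space of symmetric tensors whose coefficients are homogeneous polynomials of degree $q$. Let $W_q\subset V_q$ be spanned by the degree-$q$ Taylor terms of the tensors $T$. It is a $GL(d)$-submodule. Dilation invariance gives $\operatorname{span}\mathcal J=\bigoplus_{q\le r}W_q$. Differentiating a translate of $T$ with respect to the translation gives $\partial_iW_{q+1}\subset W_q$.

Put $\vartheta=\xi_1\dd\xi_2-\xi_2\dd\xi_1$. By Pieri's rule \cite{fh}, $V_q=\mathrm{Sym}^q\otimes\mathrm{Sym}^2$ is the direct sum of the pairwise non-isomorphic irreducible modules generated by the highest weight vectors
\[
v_0^q=\xi_1^q(\dd\xi_1)^2,\qquad v_1^q=\xi_1^{q-1}\vartheta\,\dd\xi_1\ \ (q\ge1),\qquad v_2^q=\xi_1^{q-2}\vartheta^2\ \ (q\ge2).
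\]
The tensors of the form $\sum_i\dd\omega_i\,\dd\xi_i$ make up a submodule of $V_q$. It contains $v_0^q$ and
\[
q\,v_1^q=\dd(\xi_1^{q+1})\,\dd\xi_2-\dd(\xi_1^q\xi_2)\,\dd\xi_1 .
\]
It is annihilated by the operator $\mathcal ST=\partial_2^2T_{11}-2\partial_1\partial_2T_{12}+\partial_1^2T_{22}$.

If $u$ and $w$ are the first two coordinate vectors, \eqref{eq:sv} gives $\mathcal ST=-2H_\Phi(a+\xi_1,b+\xi_2)$. As $H_\Phi$ is not a polynomial, for each $q\ge2$ some derivative of $H_\Phi$ of order $q-2$ is nonzero at some $(a,b)$. Thus $\mathcal S$ does not annihilate $W_q$. Since $W_q$ is a sum of some of the three irreducible modules, $v_2^q\in W_q$ for all $q\ge2$. The identities
\[
\partial_2v_2^{q+1}=-2v_1^q,\qquad\partial_2v_1^{q+1}=-v_0^q
\]
now give $W_q=V_q$ for every $q\geq0$.

\medskip\noindent
\textbf{Step 2: Reduction to a conformally flat metric.}
By Step 1, $\mathcal J$ has nonempty interior. Averaging an interior point over $O(d)$ gives an invariant interior point $Z$. Scale it so that $|\dd\xi|^2-Z$ is positive definite at $0$. By invariance,
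\[
|\dd\xi|^2-Z=B_1(v)\,|\dd\xi|^2+B_2(v)\,(\xi\cdot\dd\xi)^2,\qquad v=|\xi|^2,
\]
with $B_1,B_2$ polynomials. By the implicit function theorem, $4f'+4vf'^2=B_2/B_1$ has a smooth solution $f$ near $v=0$. With $\zeta=e^{f(v)}\xi$, the metric above equals $B_1e^{-2f}|\dd\zeta|^2$.

Let $g_\lambda=\sum g_{ij}(\lambda\xi)\,\dd\xi_i\,\dd\xi_j$. As $\lambda\to0$, the $r$-jet of $g_\lambda-(|\dd\xi|^2-Z)$ tends to $Z$, so it lies in $\mathcal J$ for some $\lambda>0$. Undoing the dilation, we find smooth functions $\varphi,\zeta_1,\dots,\zeta_d$ near $x_0$ such that the $r$-jet of $g-\varphi^2|\dd\zeta|^2$ lies in $\mathcal J$.

\medskip\noindent
\textbf{Step 3: Spirals.}
As in \cite{nash54}, the map $y'=\Lambda^{-1}\varphi\,(\cos\Lambda\zeta_i,\sin\Lambda\zeta_i)_{i\le d}$ into $\R^{2d}$ satisfies
\[
|\dd y'|^2=\varphi^2|\dd\zeta|^2+\frac{d}{\Lambda^2}\,(\dd\varphi)^2 .
\]
Extend $y'$ to $M$ with a cutoff, and put $y=(\xi,y'):M\to\R^{3d}$. The cone $\mathcal C(y)$ contains $|\dd y'|^2$ and every tensor $T$. It therefore contains a tensor whose $r$-jet at $x_0$ is within $O(\Lambda^{-2})$ of that of $g$. Let $\Lambda\to\infty$ and apply Lemma~\ref{lem:dense}.
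\end{proof}

\subsubsection*{A.1.9 Proof of Theorem~\ref{thm:silu}}

\begin{proof}
\textbf{Step 1: Write the metric with few products.}
Write $g=\sum_{i,j\le m}g_{ij}\,\dd x_i\,\dd x_j$, with smooth coefficients $g_{ij}=g_{ji}$ on $M$. Let $\mathcal L$ be the linear space of tensors
\[
\sum_i\dd q_i\,\dd x_i+\sum_i\dd q_i'\,\dd(x_i^2),\qquad q_i,q_i'\in C^\infty(M).
\]
For every smooth $v$, the following tensors lie in $\mathcal L$:
\begin{align*}
v\,(\dd x_i)^2&=\dd(vx_i)\,\dd x_i-\tfrac12\dd v\,\dd(x_i^2),\\
(\dd(x_ix_j))^2&=x_j^2(\dd x_i)^2+x_i^2(\dd x_j)^2+\tfrac12\dd(x_i^2)\,\dd(x_j^2),\\
\dd v\,\dd(x_ix_j)+2v\,\dd x_i\,\dd x_j&=\dd(vx_j)\,\dd x_i+\dd(vx_i)\,\dd x_j .
\end{align*}
For $i<j$, choose signs $\epsilon_{ij}=\pm1$ whose sum is $0$ or $1$, and put $f_{ij}=\Lambda x_ix_j-\epsilon_{ij}g_{ij}/(2\Lambda)$. The three identities show that
\[
h:=g+\frac1{4\Lambda^2}\sum_{i<j}\epsilon_{ij}(\dd g_{ij})^2\ \in\ \sum_{i<j}\epsilon_{ij}(\dd f_{ij})^2+\mathcal L .
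\]
For large $\Lambda$, the tensor $h$ is a metric, and $h\to g$ in $C^\infty$. So it suffices to approximate $h$.

Pair the terms of opposite sign using $(\dd f)^2-(\dd f')^2=\dd(f+f')\,\dd(f-f')$. Then
\[
h=\sum_a\dd p_a\,\dd y_a
\]
with $\lceil m(m-1)/4\rceil+2m$ terms, and the $y_a$ include every $x_i$ and $x_i^2$.

\medskip\noindent
\textbf{Step 2: Build functions with prescribed Hessian.}
Write $\sum_ap_a\,\dd y_a=\sum_i\omega_i\,\dd x_i$ with smooth $\omega_i$. Append the pairs $(p,y)$ given by
\[
(-\omega_i/2,\ x_i),\qquad(x_i/2,\ \omega_i),\qquad\Bigl(-\tfrac12,\ \sum_ix_i\omega_i\Bigr).
\]
This introduces $m+1$ new functions $y_a$. It leaves $\sum_a\dd p_a\,\dd y_a=h$ unchanged, and it makes $\sum_ap_a\,\dd y_a=0$. Define
\[
S(c,x)=-\sum_ap_a(c)\bigl(y_a(x)-y_a(c)\bigr)+C\sum_{i=1}^m(x_i-c_i)^4 .
\]
Then $S(c,\cdot)$ has a critical point at $c$. Differentiating $\sum_ap_a\partial_jy_a=0$ in a chart gives
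\[
-\sum_ap_a\,\partial_i\partial_jy_a=\sum_a\partial_ip_a\,\partial_jy_a .
\]
So the Hessian of $S(c,\cdot)$ at $c$ is $h(c)$. By compactness, the first term of $S$ is at least a fixed positive multiple of $|x-c|^2$ near the diagonal. For $C$ large, $S(c,x)\ge c_0|x-c|^2$ on all of $M\times M$.

Let $y$ list the distinct $y_a$ together with all $x_i^3$ and $x_i^4$. It has at most $\lceil m(m-1)/4\rceil+5m+1$ components, and $S(c,\cdot)$ is affine in $y$ for each $c$.

\medskip\noindent
\textbf{Step 3: Average.}
Choose $b$ with $\rho'(b)\ne0$. Apply Lemma~\ref{lem:avg} with $\Psi(s,t)=\rho(b+t)$, $L=0$ and this $S$. Each $f_{c,\tau}$ is a channel over $y$ for the rule $\rho(s)$.

The function $\psi_c(z)=\rho(b-h(c)(z,z)/2)$ is nonconstant and radial with respect to $h(c)$. Hence $E=\beta h$ for a smooth positive function $\beta$. Taking $\theta=1/\beta$ in parts (a) and (b) of the lemma gives $h\in\mathcal C(y)$. Lemma~\ref{lem:dense} completes the proof.
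\end{proof}

\end{document}
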